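# Federated Learning in Multi-Cell Massive MIMO Networks with Outdated Channel Knowledge: Channel Emulation and Aggregation Limits

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zero-forcing (ZF) aggregation in federated learning (FL) needs as many base station (BS) antennas as users, while coherent over-the-air aggregation needs current channel knowledge at the users. We show that feedback of completely outdated channels removes both requirements. We assume i.i.d. Rayleigh fading, error-free and uncharged feedback of past channel matrices, and unrestricted block length. Consider $L$ mutually interfering cells, each with an $M$-antenna BS and $K\ge M$ single-antenna users, and let $N=LK$. At high SNR, the least number of uplink slots per weight that lets every BS obtain its own aggregate with noise-limited error is $1+(\ln(N/M)+\vartheta)/M$, where $|\vartheta|\le1$. The lower bound covers all nonlinear schemes. The scheme rests on a task-independent theorem: outdated feedback can emulate, for peak-limited inputs, a fading network whose channels are known in advance. The emulation costs a constant SNR factor and a slowdown arbitrarily close to $1+\ln(N/M)$, which for one receiver is optimal to within $1/(2M)$. At any fixed SNR, a variant attains the single-cell ZF error scaling in a bounded number of slots per weight when $\log N\le M\le\sqrt N$.**

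***Index Terms*—Delayed channel state information, federated learning, massive MIMO, over-the-air computation.**

## I. Introduction

In each FL round, a BS needs only the sum of its users' updates. Mu, Garg and Ratnarajah [1] study this step in a massive MIMO cell where channel state information (CSI) is available at the BS. Their receiver separates the $N$ users by ZF and then averages, so it requires $M\ge N$ antennas. They stress the role of the downlink (DL) and leave multi-cell networks to future work.

With many users or many cells, $M\ge N$ fails, and time-shared ZF takes $N/M$ uplink (UL) slots per weight. This paper asks how many antennas are really needed when users never know the current channel. If the DL reports past channels, the answer is of order $\log N$, even though those channels are independent of all future ones.

### A. Aggregation over fading channels

Earlier work can be grouped by what the users know.

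*1) Current CSI:* Users can invert their channels so that the medium adds their signals [2], [3]. Our high-SNR criterion, an error inversely proportional to the SNR, follows [4].

*2) No CSI:* Besides ZF, the BS can rely on channel hardening [5]. This takes one slot per weight but leaves an interference term that decays only as $1/M$, whatever the SNR.

*3) Outdated CSI:* Maddah-Ali and Tse [6] showed that outdated CSI costs only a harmonic-number factor in the multi-antenna broadcast channel. Their transmitter holds all the data and can reconstruct any overheard signal. Separate users cannot do this. For interference networks, retrospective alignment [7] gives a gain, and [8] obtains degrees of freedom that grow as the square root of the number of users.

Our schemes borrow the matching of quantized channel matrices from ergodic interference alignment [9]. Retransmitting differences of symbols from matched slots appears in [10]. One step of our converse is the receiver-symmetry argument of [6]. Lemma 3 is related to aligned image sets [11] and to energy estimates for random projections [12].

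### B. Contributions

All results assume the model of Section II.

1) *Channel emulation:* With outdated CSI, separate users can emulate a network whose channels are known in advance, for any number of receivers (Theorem 2). The slowdown approaches $1+\ln(N/M)$. For one receiver, it cannot be reduced by more than $1/(2M)$ (Corollary 6).

2) *Aggregation limit:* For equal cells with $K\ge M$, we determine the high-SNR cost of multi-cell aggregation to within $2/M$ slots per weight (Theorem 5).

3) *Fixed-SNR design:* For $M\ge2$ and energy $P$ per weight, $2+O(\log(2N/M)/M)$ slots per weight give every cell's sum with mean-squared error $O((M+N/M)/P)$ (Theorem 7).

| Scheme | CSI at users | Cells | Slots per weight | Error at high SNR |
|---|---|---|---|---|
| Channel inversion | current | one | $1$ | vanishes |
| ZF [1], time-shared | none | any | $N/M$ | vanishes |
| Hardening [5] | none | one | $1$ | floor $\propto1/M$ |
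| Theorem 5 | outdated | any | $1+\frac{\ln(N/M)+\vartheta}{M}$ | vanishes |

TABLE I. Comparison of aggregation schemes for $N\ge M$.

*Organization:* Section II gives the model and Section III the results. Section IV evaluates the bounds, and Section V concludes. Proofs are in the appendices.

*Notations:* $H$, $h$ and $I$ denote entropy, differential entropy and mutual information, and $\log$ has base 2. We write $\mathcal H_j=\sum_{i\le j}1/i$. Norms are Euclidean or Frobenius unless stated otherwise. For random counts, $o(n)$ is meant in probability. Constants $C$ may change from line to line.

## II. System Model

There are $L$ cells with $K$ single-antenna users each, and $N=LK\ge M$. Each BS has $M$ antennas.

### A. Local training

After local training, user $k$ holds $\mathbf w_k\in\mathbb C^W$ with entries of modulus at most one. As in [1], two real weights form one complex weight. No statistical model is assumed for the weights.

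### B. Uploading model weights

In slot $t$, BS $r$ receives
$$\mathbf y_t^r=\mathbf H_t^r\mathbf x_t+\mathbf z_t^r. \tag{1}$$
Stacking over $r$ gives $\mathbf y_t$, $\mathbf z_t$ and $\mathbf H_t\in\mathbb C^{LM\times N}$. All channel and noise entries are independent $\mathcal{CN}(0,1)$ variables. A scheme uses at most $\tau W$ slots and satisfies $\mathbb E\sum_t|x_{kt}|^2\le PW$ for every user and every input.

### C. Downlink

After slot $t$, all nodes learn $\mathbf H_t$. As in [6], estimating and reporting it is not charged. The nodes also share randomness. Thus $x_{kt}$ depends on $\mathbf w_k$, on $\mathbf H_1,\dots,\mathbf H_{t-1}$, and on that randomness.

Our lower bounds also allow $x_{kt}$ to depend on $\mathbf y_1,\dots,\mathbf y_{t-1}$.

### D. Aggregation

BS $r$ estimates $\mathbf s^r=\sum_{k\in\text{cell }r}\mathbf w_k$ from its own received signals and the channel matrices. Define
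$$D_W(\tau,P)=\inf_{\text{schemes}}\ \max_r\ \sup_{\mathbf w}\ \frac1W\,\mathbb E\|\hat{\mathbf s}^r-\mathbf s^r\|^2 .$$
The *aggregation cost* is
$$\tau^*=\inf\Big\{\tau:\ \inf_W D_W(\tau,P)\le P^{-1+o(1)}\text{ as }P\to\infty\Big\}. \tag{2}$$
A single user with a private link has $\tau^*=1$.

## III. Uplink Communication with Outdated CSI

### A. Channel emulation

Suppose the BSs want $\mathbf G\mathbf u$, where $\mathbf G$ is a prescribed matrix. The users send $\mathbf u$, but the channel turns out to be $\mathbf H$. Among many such requests there is another, $\mathbf u'$, that wanted $\mathbf H$ and met $\mathbf G$. Then
$$\mathbf G\mathbf u=\mathbf G\mathbf u'+\mathbf G(\mathbf u-\mathbf u'),\qquad \mathbf H\mathbf u'=\mathbf H\mathbf u-\mathbf H(\mathbf u-\mathbf u'). \tag{3}$$
The first term on each right-hand side has already been received. What remains involves the single vector $\mathbf u-\mathbf u'$, whose entries the users can compute separately.

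The number of wanted values is unchanged, while the data behind them has been halved. After about $\log(N/M)$ repetitions, the remaining data can be sent by ZF. Longer cycles give the best constant, and the next lemma supplies them.

**Lemma 1.** *Let $p$ be a law on a finite alphabet, and let $\sigma$ be the cyclic shift on strings of length $\ell$. Suppose a list contains each string $a$ exactly $n(a)=cn\,p^{\otimes\ell}(a)+o(n)$ times. Then all but $o(n)$ items can be split into groups $(a,\sigma a,\dots,\sigma^{\ell-1}a)$, and $(cn/\ell)p^{\otimes\ell}(a)+o(n)$ of the groups begin with $a$.*

*Proof:* For each $a$, form $\lfloor\min_j n(\sigma^ja)/\ell\rfloor$ groups beginning with $a$. No string is used more often than it occurs. The counts follow because $p^{\otimes\ell}$ is shift invariant. ∎

**Theorem 2.** *Let $\Lambda=1+\ln(N/M)$ and $\epsilon>0$. There is a constant $A=A(L,M,N,\epsilon)$ such that the following holds for all $P,\delta>0$ and all sufficiently large $n$.*

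*Let $\mathbf G_1,\dots,\mathbf G_n$ be independent matrices distributed as $\mathbf H_t$ and known to all nodes in advance. Let user $k$ know the $k$th entries of $\mathbf u_1,\dots,\mathbf u_n\in\mathbb C^N$, with $|u_{ik}|^2\le P$. These vectors may depend on the $\mathbf G_i$, but the whole collection is independent of the channels, noise and randomness used by the scheme.*

*Then a linear scheme with at most $(\Lambda+\epsilon)n$ slots and expected energy at most $APn$ per user gives each BS its $M$ rows of*
$$\mathbf G_i\mathbf u_i+\tilde{\mathbf z}_i+\mathbf e_i,\qquad i=1,\dots,n. \tag{4}$$
*Given the inputs, all channel matrices and the shared randomness, the $\mathbf e_i$ are fixed and the entries of the $\tilde{\mathbf z}_i$ are i.i.d. $\mathcal{CN}(0,A)$. Moreover, $\mathbb E\sum_i\|\mathbf e_i\|^2\le\delta n$.*

*Proof:* See Appendix A. ∎

The theorem does not refer to a particular task. Take any peak-limited code of length $n_0$, without output feedback, designed for current or even noncausal CSI. Run many copies of it through (4). Averaged over the copies, the outputs of a copy are within total variation $\sqrt{n_0\delta/A}$ of those of the ideal network with noise variance $A$. Since $\delta$ is arbitrary, every such code carries over to outdated CSI, with slowdown $\Lambda+\epsilon$ and an SNR loss independent of $P$.

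### B. Aggregation cost

Two lemmas underlie the converse. Let $[\mathbf x]_j$ be the lower corner of the half-open cube of the grid $2^j\mathbb Z^{2N}$ that contains $\mathbf x\in\mathbb C^N$. Put $\psi(\Pi)=C\log(2+\log(1+\Pi))$, with $C=C(L,M,N)$ large enough.

**Lemma 3.** *Let $\mathbf y=\mathbf H\mathbf x+\mathbf z$ be one stacked slot, with $\mathbb E\|\mathbf x\|^2\le\Pi$. Let $\Omega$ be side information such that $(\mathbf x,\Omega)$ is independent of $(\mathbf H,\mathbf z)$. There is a nonnegative integer $J=J(\mathbf x,\Omega)$ such that $V=(J,[\mathbf x]_J)$ satisfies*
$$H(J)\le\psi(\Pi),\qquad H(V|\mathbf y,\mathbf H,\Omega)+I(\Omega;\mathbf y|V,\mathbf H)\le\psi(\Pi).$$

*Proof:* See Appendix B. ∎

Thus the input has a resolution at which it is nearly decodable given $\Omega$, while its finer digits convey almost nothing about $\Omega$.

Let $O$ denote all channel matrices and received signals. In the converse statements, we condition throughout on the scheme's randomness and on any matrices known in advance.

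**Lemma 4.** *Let the $\mathbf w_k$ be independent, let $\Phi$ be a discrete function of them with finite entropy, and let $\Psi=\sum_t\psi(\mathbb E\|\mathbf x_t\|^2)$. For every scheme and every set $S$ of users,*
$$\sum_{k\in S}I(\mathbf w_k;O|\mathbf w_{S^c})\ge H(\Phi|\mathbf w_{S^c})-(N+1)H(\Phi|O)-(N+2)\Psi. \tag{5}$$

*Proof:* See Appendix C. ∎

So a receiver that learns a function must learn about as much, in total, about individual users. Applying this to sets of every size produces a harmonic sum.

**Theorem 5.** *For all $L\ge1$ and $K\ge M\ge1$,*
$$1+\frac{\mathcal H_K-\mathcal H_M+\mathcal H_L-1}{M}\ \le\ \tau^*\ \le\ 1+\frac{1+\ln(N/M)}{M}. \tag{6}$$
*In particular, $|M(\tau^*-1)-\ln(N/M)|\le1$.*

*Proof:* See Appendices D and E. ∎

As $N\to\infty$ with $K\ge M$, the cost tends to that of a single private link if and only if $M/\ln N\to\infty$. Up to the gap in (6), only the total number of users matters, and not their division into cells.

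**Corollary 6.** *Let $L=1$. Suppose that schemes with $\lambda n$ slots and energy $O(Pn)$ estimate the vectors $\mathbf G_i\mathbf u_i$ of Theorem 2, for all admissible inputs, with total mean-squared error $O(n)$ as $P\to\infty$. Then*
$$\lambda\ge1+\mathcal H_N-\mathcal H_M\ge\Lambda-\frac1{2M}.$$

*Proof:* See Appendix E. ∎

### C. Fixed SNR and convergence

The constant $A$ can be very large. Using the two-cycles (3) instead of long cycles keeps the noise small.

**Theorem 7.** *Let $N\ge M\ge2$ and $\ell=\lceil\log(N/M)\rceil$. There is an absolute constant $C_0$ such that, for every $P>0$ and all sufficiently large $W$, a linear scheme with $\tau=2+(2\ell+8)/M$ has mean-squared error per weight at most*
$$D=\frac{C_0}{P}\Big(M+\frac NM\Big). \tag{7}$$

*Proof:* See Appendix F. ∎

For one cell and $M\le\sqrt N$, the averaged model has error $D/N^2=O(1/(NMP))$. This is the UL scaling that [1] derives for ZF under the condition $M\ge N$.

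**Corollary 8.** *Suppose that a cell's average loss is $\beta$-smooth and $\mu$-strongly convex. Suppose also that, on a closed convex domain, the packed local gradients have entries of modulus at most one. Run projected gradient descent with step $1/\beta$ and an error-free DL, aggregating gradients by Theorem 7 with $W$ sufficiently large. The iterates $\boldsymbol\omega_t$ and the constrained minimizer $\boldsymbol\omega^*$ satisfy*
$$\big(\mathbb E\|\boldsymbol\omega_t-\boldsymbol\omega^*\|^2\big)^{1/2}\le\Big(1-\frac\mu\beta\Big)^t\|\boldsymbol\omega_0-\boldsymbol\omega^*\|+\frac{\sqrt{WD}}{\mu K}.$$

*Proof:* The exact update contracts by $1-\mu/\beta$. Aggregation perturbs it by at most $\sqrt{WD}/(\beta K)$ in root mean square. Apply Minkowski's inequality and sum the geometric series. ∎

## IV. Numerical Values

Table II evaluates (6). These are values of the bounds, not simulations.

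| $L$ | $K$ | $M$ | Time-shared ZF | Lower bound | Upper bound |
|---|---|---|---|---|---|
| 1 | 1000 | 64 | 15.6 | 1.042 | 1.059 |
| 19 | 100 | 64 | 29.7 | 1.046 | 1.069 |
| 19 | 1000 | 8 | 2375 | 1.914 | 2.097 |
| 100 | 10000 | 128 | 7812.5 | 1.066 | 1.078 |

TABLE II. Uplink slots per weight at high SNR.

## V. Conclusion

Under i.i.d. Rayleigh fading, feedback of outdated channels reduces the high-SNR cost of multi-cell aggregation from the $N/M$ of time-shared ZF to $1+(\ln(N/M)+O(1))/M$, and no scheme does better. The same feedback emulates advance channel knowledge with a logarithmic slowdown.

These are information-theoretic limits. As in [9], matching channel matrices requires block lengths far beyond practical model sizes, and the feedback load is not counted. Shorter blocks, limited feedback and the remaining gap in (6) are left open.

## Appendices

### A. Proof of Theorem 2

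Fix a multiple $m$ of $M$ and put $q=mN/M$. Fix $\zeta>0$ and a finite set $\mathcal V\subset\mathbb C^m$ in which any $m$ distinct vectors are linearly independent. These parameters are chosen below in terms of $\epsilon$. Let $Q$ be a finite-valued quantizer with $\mathbb E\|\mathbf H_t-Q(\mathbf H_t)\|^2\le\eta^2\le1$. Constants $C$ do not depend on $P$, $\eta$ or $n$.

*Jobs.* A *label* is a pair $a=(\hat{\mathbf H},\mathbf v)$. It acts on $\mathbf U\in\mathbb C^{N\times m}$ by $a(\mathbf U)=\hat{\mathbf H}\mathbf U\mathbf v$. Let $p$ be the law of $(Q(\mathbf H_t),\mathbf v)$, where $\mathbf v$ is independent and uniform on $\mathcal V$.

A *job of order $s$* is a tuple $(\mathbf U;a_1,\dots,a_s)$ in which user $k$ knows row $k$ of $\mathbf U$. It is complete when each BS has estimates of its rows of $a_1(\mathbf U),\dots,a_s(\mathbf U)$.

*Direct delivery.* Let $\rho$ be one plus the largest norm of a matrix in the job's labels. List the entries of $\rho\mathbf U$ column by column, and send $M$ consecutive entries per slot. They belong to distinct users because $M\le N$.

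Repeat a slot until all $L$ relevant $M\times M$ channel submatrices have least singular value at least $\zeta$. The acceptance probability $\pi_\zeta$ tends to one as $\zeta\to0$. After $q$ accepted slots, each BS estimates $\mathbf U$ by ZF and applies the labels. Because of the factor $\rho$, this decoder has operator norm at most $C$.

*Initialization.* By padding, assume that $m$ divides $n$. Split the indices into blocks of size $m$. Draw independent uniform $\mathbf v_i\in\mathcal V$, and give each block the labels $(Q(\mathbf G_i),\mathbf v_i)$.

If the block's $\mathbf v_i$ are distinct, define its matrix by $\mathbf U\mathbf v_i=\mathbf u_i$. Otherwise, keep the job with $\mathbf U=\mathbf 0$ and send the matrix of the block's $\mathbf u_i$ by direct delivery. This case has probability $\nu\le m^2/|\mathcal V|$.

*Exchange steps.* We maintain the following invariant: at order $s$, each string $a$ occurs in $(n/s)p^{\otimes s}(a)+o(n)$ jobs. It holds at $s=m$ by the law of large numbers.

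For $s=m,\dots,q-1$, give each job one slot. Draw a fresh $\mathbf v$ and let the users send $\mathbf U\mathbf v$. Up to noise and quantization error, the BSs observe $a_0(\mathbf U)$, where $a_0=(Q(\mathbf H_t),\mathbf v)$. These new labels are i.i.d. with law $p$ and independent of the past. Lemma 1 therefore applies to the extended strings $(a_0,\dots,a_s)$.

A resulting group consists of matrices $\mathbf U_0,\dots,\mathbf U_s$ and labels $a_0,\dots,a_s$. For each $j$, the value $a_j(\mathbf U_j)$ has been observed, and the values $a_l(\mathbf U_j)$, $l\ne j$, are wanted. By linearity,
$$a_l(\mathbf U_j)=a_l(\mathbf U_l)+a_l(\mathbf U_j-\mathbf U_0)-a_l(\mathbf U_l-\mathbf U_0). \tag{8}$$
It thus suffices to complete the $s$ jobs $(\mathbf U_j-\mathbf U_0;a_0,\dots,a_s)$, $1\le j\le s$. Each user can form its rows of these jobs, and each BS can apply (8) to its own rows.

Replacing $s+1$ jobs by $s$ jobs gives the invariant at order $s+1$. The $o(n)$ ungrouped jobs, and the $n/q+o(n)$ jobs of order $q$, are delivered directly.

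*Slots.* The total number of slots is
$$n\left(\sum_{s=m}^{q-1}\frac1s+\frac{1+\nu N/M}{\pi_\zeta}\right)+o(n).$$
The sum is at most $\ln(N/M)+1/m$. Choose $m$, then $\mathcal V$ and $\zeta$, so that the bracket is at most $\Lambda+\epsilon/2$.

Abort if the slot budget is exceeded. This event is determined by the channel matrices and the shared randomness, and its probability tends to zero.

*Energy.* All entries of job matrices are at most $C\sqrt P$ in modulus, so the exchange steps cost at most $CPn$.

The job $\mathbf U_j-\mathbf U_0$ inherits the labels of the extended string of $\mathbf U_j$. Hence the labels of distinct directly delivered jobs trace back to distinct matrices $\mathbf G_i$ or $\mathbf H_t$. The exceptional initial blocks use each $\mathbf G_i$ at most once more. Thus $\mathbb E\sum\rho^2\le Cn$, and direct delivery also has expected cost at most $CPn$.

*Errors.* Each BS decodes by direct delivery followed by at most $q$ layers of (8). Each layer acts on disjoint groups of bounded size, so the whole decoder has operator norm at most $C$.

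Take $A$ larger than the square of this norm and than the energy constant. The output noise of a BS is conditionally Gaussian with a known covariance $\boldsymbol\Sigma\preceq A\mathbf I$, and it is independent across BSs. The BS adds independent Gaussian noise of covariance $A\mathbf I-\boldsymbol\Sigma$. After an abort, it outputs noise of covariance $A\mathbf I$ alone.

The remaining error consists of the terms $(Q(\mathbf G_i)-\mathbf G_i)\mathbf u_i$ and the decoded images of the terms $(\mathbf H_t-Q(\mathbf H_t))\mathbf U\mathbf v$. Its expected energy is at most $CP\eta^2n$. By Cauchy–Schwarz, aborts add at most $CPn\sqrt{\Pr(\text{abort})}$. Choose $\eta$ small and then $n$ large. ∎

### B. Proof of Lemma 3

Put $R=LM$. Let $\mu$ be the law of $\mathbf x$ given $\Omega$, and let $m_j$ be the $\mu$-mass of the ball of radius $2^j$ about $\mathbf x$. Let $J$ be the smallest maximizer of $(j+1)^24^{-jR}m_j$ over $j\ge0$.

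The conditional density of $\mathbf y$ is
$$f(\mathbf y|\mathbf H,\Omega)=\pi^{-R}\int e^{-\|\mathbf y-\mathbf H\mathbf x'\|^2}\mu(d\mathbf x').$$
Averaging over $(\mathbf H,\mathbf z)$ and splitting into dyadic shells gives
$$\mathbb E[f(\mathbf y|\mathbf H,\Omega)\mid\mathbf x,\Omega]=\int\frac{\pi^{-R}\,\mu(d\mathbf x')}{(2+\|\mathbf x-\mathbf x'\|^2)^R}\le C\sum_j4^{-jR}m_j\le C(J+1)^24^{-JR}m_J.$$
By Jensen's inequality,
$$h(\mathbf y|\mathbf H,\Omega)\ge\mathbb E\big[2RJ-2\log(J+1)+\log(1/m_J)\big]-C. \tag{9}$$
The left side is at most $R\log(\pi e(1+\Pi))$. Hence $\mathbb EJ\le C+R\log(1+\Pi)$, and $\mathbb E\log(1/m_J)$ is finite. The first claim follows from $H(J)\le\log(e(1+\mathbb EJ))$.

For a grid cube $c$, let $\hat c$ be the concentric cube with three times the side. At each scale, every point lies in $9^N$ such cubes. So $\mu(\hat c)/(2\cdot9^N(j+1)^2)$ is a subprobability on pairs $(j,c)$. If $c$ has side $2^j$ and contains $\mathbf x$, then $\mu(\hat c)\ge m_j$. Therefore
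$$H(V|\Omega)\le\mathbb E\big[\log(1/m_J)+2\log(J+1)\big]+C. \tag{10}$$
Since $\|\mathbf x-[\mathbf x]_J\|^2\le2N4^J$, the Gaussian entropy bound gives
$$h(\mathbf y|V,\mathbf H)\le2R\,\mathbb EJ+C. \tag{11}$$
Finally,
$$H(V|\mathbf y,\mathbf H,\Omega)+I(\Omega;\mathbf y|V,\mathbf H)=H(V|\Omega)-h(\mathbf y|\mathbf H,\Omega)+h(\mathbf y|V,\mathbf H).$$
By (9)–(11), this is at most $4\log(1+\mathbb EJ)+C$. ∎

### C. Proof of Lemma 4

Let the scheme have $n$ slots, and put $F_0=\mathbf w_{S^c}$. Recursively apply Lemma 3 to $\mathbf x_t$ with $\Omega=(\Phi,F_{t-1})$. This gives $V_t=(J_t,V_{1t},\dots,V_{Nt})$, where $V_{kt}$ is the rounded symbol of user $k$. Set $F_t=(F_{t-1},V_t,\mathbf H_t,\mathbf y_t)$.

The matrix $\mathbf H_t$ is independent of $(\Phi,F_{t-1},V_t)$. By the chain rule and Lemma 3,
$$H(\Phi|F_0)-H(\Phi|O)\le I(\Phi;F_n|F_0)\le\sum_tH(V_t|F_{t-1})+\Psi. \tag{12}$$

The variable $V_{kt}$ is a function of $(\mathbf w_k,J_t,F_{t-1})$. Hence $H(V_{kt}|J_t,F_{t-1})$ vanishes for $k\notin S$, and it is at most $I(\mathbf w_k;F_t|F_{t-1})$ for $k\in S$. Summing gives
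$$\sum_tH(V_t|F_{t-1})\le\Psi+\sum_{k\in S}I(\mathbf w_k;F_n|F_0). \tag{13}$$

Lemma 3 also gives
$$H(V_1,\dots,V_n|O,F_0)\le H(\Phi|O)+\sum_tH(V_t|\mathbf y_t,\mathbf H_t,\Phi,F_{t-1})\le H(\Phi|O)+\Psi.$$
Thus $I(\mathbf w_k;F_n|F_0)\le I(\mathbf w_k;O|F_0)+H(\Phi|O)+\Psi$. Combining this with (12) and (13) proves (5). ∎

### D. Proof of Theorem 5: upper bound

Fix a small $\epsilon>0$, put $d=\epsilon/\sqrt N$, and take $W=Mn$. For $1\le b\le M$, define $\mathbf E_b\in\mathbb R^{LM\times N}$ as follows. The row for antenna $b$ of BS $r$ is the indicator vector of cell $r$, and all other rows are zero.

Since $\|d\mathbf E_b\|=\epsilon$, the laws of $\mathbf H_t$ and $\mathbf H_t+d\mathbf E_b$ are within total variation $\epsilon$.

*Uncoded phase.* In slot $t\le W$, user $k$ sends $x_{kt}=\sqrt P\,w_{kt}$.

*Matching.* Draw $\mathbf G_1,\dots,\mathbf G_n$ as in Theorem 2. Choose a bounded set of channel matrices with probability at least $1-\epsilon$, and partition it into finitely many parts of diameter at most $P^{-1/2}$.

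Within each part, match as many slots $t$ as possible to distinct pairs $(i,b)$, requiring that $\mathbf H_t$ and $\mathbf G_i+d\mathbf E_b$ both lie in that part. By the law of large numbers, at most $2\epsilon W+o(W)$ slots remain unmatched. Send their vectors by the direct delivery of Appendix A, with $\rho=1$. This takes $O(\epsilon WN/M)+o(W)$ slots.

*Emulation.* Let $t(i,b)$ be the slot matched to $(i,b)$. Put $\mathbf u_i=\sum_b\mathbf x_{t(i,b)}$, summing over matched pairs only. Its entries have squared modulus at most $M^2P$. Theorem 2 with $\delta=1$ supplies all $\mathbf G_i\mathbf u_i$ in $(\Lambda+\epsilon)W/M$ further slots. Now
$$\sum_b\mathbf y_{t(i,b)}-\mathbf G_i\mathbf u_i=d\sum_b\mathbf E_b\mathbf x_{t(i,b)}+\text{error}, \tag{14}$$
where the error has mean square bounded independently of $P$. At antenna $b$ of BS $r$, the main term equals $d\sqrt P\,s^r_{t(i,b)}$.

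Every BS therefore obtains its sums with mean-squared error $O(1/P)$, using energy $O(P)$ per weight. If the slot budget is exceeded, it outputs zero, which has negligible effect as $W\to\infty$. Rescaling $P$ and letting $\epsilon\to0$ gives $\tau^*\le1+\Lambda/M$. ∎

### E. Proof of Theorem 5: lower bound, and of Corollary 6

Let $\tau$ be feasible in (2), and draw all weights independently and uniformly from the unit disc. Put $B=W\log P$. We write $\gtrsim$ for an inequality that holds up to $o(B)$ as $P\to\infty$, uniformly in $W$.

Let $\Phi^r$ be $\mathbf s^r$ rounded to the grid of step $P^{-1/2}$, and let $\Phi=(\Phi^1,\dots,\Phi^L)$. We use three facts.

- The $\Phi^r$ are independent, and $H(\Phi^r)=B+O(W)$. This entropy remains at least $B$ given all weights except those of one user in cell $r$.
- The error requirement and the maximum-entropy bound show that $\Phi^r$ has entropy $o(B)$ given the observations of BS $r$. Hence $H(\Phi|O)=o(B)$.
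- By concavity, $\Psi\le\tau W\psi(NP/\tau)=o(B)$.

*Step 1: small sets.* We claim that
$$I(\mathbf w_k;O|\mathbf w_{S^c})\gtrsim B\qquad\text{if }k\in S\text{ and }|S|\le LM. \tag{15}$$
For $S=\{k\}$, this follows from the first two facts. In that case, slot $t$ contributes the conditional entropy of $\|\mathbf h_{kt}\|x_{kt}+z$, minus $h(z)$. Here $\mathbf h_{kt}$ is column $k$ of $\mathbf H_t$ and $z\sim\mathcal{CN}(0,1)$.

For general $S$, subtract the known signals and zero-force the other users of $S$. This leaves $\gamma_tx_{kt}+z$, where $\gamma_t\le\|\mathbf h_{kt}\|$ and $\gamma_t^2$ is gamma distributed with shape at least one.

Removing conditioning and adding independent noise both increase entropy. So the contribution of the slot falls by at most $\mathbb E\log(\|\mathbf h_{kt}\|^2/\gamma_t^2)$, which is a finite constant. This proves (15).

*Step 2: all BSs together.* Order each cell uniformly at random, and let $S_j$ contain the first $j$ users of every cell. Then
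$$I(\mathbf w;O)=I(\mathbf w_{S_M};O|\mathbf w_{S_M^c})+\sum_{j=M+1}^KI(\mathbf w_{S_j\setminus S_{j-1}};O|\mathbf w_{S_j^c}).$$
The first term is $\gtrsim LMB$, by the chain rule and (15).

By independence, term $j$ is at least $\sum_{k\in S_j\setminus S_{j-1}}I(\mathbf w_k;O|\mathbf w_{S_j^c})$. Given $S_j$, each of its users appears in this sum with probability $1/j$. By Lemma 4, the average of term $j$ is $\gtrsim LB/j$.

Write $\mathbf Y^{\le j}$ for all signals received by BSs $1,\dots,j$, and $\mathbf H$ for all channel matrices. The noise has positive differential entropy, so
$$h(\mathbf Y^{\le L}|\mathbf H)\ge I(\mathbf w;O)\gtrsim LB\,(M+\mathcal H_K-\mathcal H_M). \tag{16}$$

*Step 3: from all BSs to one.* Define
$$\alpha_j=\tfrac1j\,h(\mathbf Y^{\le j}|\mathbf H,\Phi^{<j}),\qquad\beta_j=\tfrac1j\,h(\mathbf Y^{\le j}|\mathbf H,\Phi^{\le j}).$$
The first two facts give $\alpha_j-\beta_j\gtrsim B/j$.

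We also have $\beta_j\ge\alpha_{j+1}$. To see this, expand $j\beta_j$ over slots, and condition each term also on the past signals of BS $j+1$. The pair $(\mathbf H_t,\mathbf z_t)$ is independent of the input, the past and $\Phi$, and its law is invariant under permutations of the BSs. Any $j$ of the first $j+1$ current outputs therefore have the same conditional entropy. By Han's inequality, that entropy is at least $j/(j+1)$ times the conditional entropy of all $j+1$ outputs. Summing over slots proves the claim.

The energy constraint gives $\tau MB\gtrsim\alpha_1$. By (16) and $H(\Phi)=LB+O(W)$, we have $\beta_L\gtrsim B(M+\mathcal H_K-\mathcal H_M-1)$. Chaining these inequalities yields
$$\tau M\ge\mathcal H_L+M+\mathcal H_K-\mathcal H_M-1,$$
which is the lower bound in (6). The last assertion of the theorem follows from $1/2<\mathcal H_j-\ln j\le1$. ∎

*Corollary 6.* Draw the $u_{ik}$ independently and uniformly from the disc of radius $\sqrt P$. Let $\Phi$ be the vectors $\mathbf G_i\mathbf u_i$ rounded to the unit grid. Then $H(\Phi|O)=O(n)$.

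For $|S|=j$, restricting to square submatrices of order $\min(j,M)$ gives
$$H(\Phi|\mathbf u_{S^c})\ge n\min(j,M)\log P-O(n),$$
since a square Gaussian matrix has finite expected log-determinant. A random ordering and Lemma 4, as in Step 2, now give
$$\lambda M\ge\sum_{j=1}^N\frac{\min(j,M)}j=M(1+\mathcal H_N-\mathcal H_M).$$
Finally, $\mathcal H_N-\mathcal H_M\ge\ln(N/M)-1/(2M)$. ∎

### F. Proof of Theorem 7

Here a job carries a vector in $\mathbb C^N$. A label is a quantized $L\times N$ Rayleigh matrix, with one row per BS, and it acts by multiplication. One slot supplies $M$ independent labels. The quantizer has mean-squared error at most $\eta^2\le1$.

*Initial jobs.* For each weight index $i$, draw a Rayleigh matrix $\mathbf g_i\in\mathbb C^{L\times N}$. Define $\mathbf g_i'$ entry by entry.

- For a user outside the row's cell, put $g'=-g$.
- For a user inside it, give $g'$ the phase of $g$ and the modulus determined by $e^{-|g'|^2}=1-e^{-|g|^2}$.

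Then $\mathbf g_i'$ is also Rayleigh, and $|g+g'|^2\ge\ln2$ at in-cell entries. User $k$ sets $u_{ik}=w_{ki}/(g+g')$, using its in-cell entry. Thus $|u_{ik}|^2\le2$, and row $r$ of $\mathbf g_i\mathbf u_i+\mathbf g_i'\mathbf u_i$ equals $s_i^r$.

Create one job for each of these two products, and multiply each job's vector by an independent shared random sign. The labels of the $2W$ jobs have asymptotically the quantized Rayleigh frequencies.

*Merging.* Send each job once with gain $\sqrt P$, and use $M-1$ antennas at each BS. Each job now has one wanted label and $M-1$ observed labels.

Lemma 1 gives groups of $M$ jobs in which $\mathbf u_j$ wants $a_j$ and has observed every $a_l$, $l\ne j$. Since
$$a_j(\mathbf u_j)=a_j\Big(\sum_l\mathbf u_l\Big)-\sum_{l\ne j}a_j(\mathbf u_l),$$
each group reduces to one job with $M$ wanted labels.

*Doubling.* At step $j=0,\dots,\ell-1$, there are at most $2W/(M2^j)$ jobs, each wanting $M2^j$ labels. Send each job in $2^j$ slots with squared gain
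$$\kappa_j=P\,2^{-j}\,2^{-(\ell-j)/2}.$$
Regard the wanted string and the observed string as two letters, and pair the jobs by Lemma 1. Identity (3) replaces each pair by one job that wants twice as many labels. Lemma 1 preserves the product frequencies at every step.

*Delivery.* At most $2W/(M2^\ell)\le2W/N$ jobs remain. Send each by ZF with gain $\sqrt P$ and at most $\lfloor M/2\rfloor$ users per slot. This takes at most $4N/M$ slots per job. The scheme therefore uses at most $2W+(2\ell+8)W/M$ slots.

Ungrouped jobs are abandoned. They affect $o(W)$ weights, whose sums are bounded and are estimated by zero.

*Energy.* A job at level $j$ is a signed sum of $M2^j$ distinct initial jobs, and the grouping is independent of the random signs. Its entries therefore have second moment at most $2M2^j$.

For each user, merging costs at most $4PW$, doubling at most $4W\sum_j2^j\kappa_j\le10PW$, and delivery at most $4PW$.

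*Error.* The estimate for an initial job contains $M-1$ noise samples from merging, one sample from each doubling step, and one ZF error vector multiplied by a row of the job's original label. That row has mean squared norm at most $4N$.

For $M'\le M/2$ users, the inverse Gram matrix of the channel has mean $\mathbf I/(M-M')$. The noise therefore has mean square at most
$$\frac{M-1}P+\sum_{j<\ell}\frac1{\kappa_j}+\frac{8N}{MP}\le\frac{M+13N/M}{P}.$$

Each sum uses two initial jobs, which costs at most a factor of four. The quantization error vanishes as $\eta\to0$, and the effect of abandoned jobs then vanishes as $W\to\infty$. Replacing $P$ by $P/18$ proves (7). ∎
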